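# Spectral Limits of Global Counterfactuals: The Sharp Frustration Inequality for Wasserstein Causal Sheaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xie and Li (2026) measure the inconsistency of a causal model by a Wasserstein Dirichlet energy and propose to read it from a linear tangent sheaf. We determine how far this can be taken. For isometric mechanisms, we prove that the spectral gap of the tangent Laplacian equals the global quadratic growth constant of the nonlinear energy, up to a factor depending only on the state space. This holds on every graph and for all probability measures, including atomic ones.

We deduce a frustration inequality for perturbed mechanisms. The minimal energy created by a harmonic class is asymptotic to its squared norm, and our bound has the optimal dependence on the gap. We also show that a second cycle in the graph raises the required number of particles from polynomial to exponential in the dimension. Finally, for affine volume-preserving mechanisms, both the growth estimate and the frustration inequality can fail by an arbitrary amount, even with a spectral gap and a unique global section.

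## 1. Introduction and Motivating Example

A causal model has a *global section* if one can place a distribution at each node so that every mechanism carries the distribution at its tail to the one at its head. Wu, Xie and Li (2026) penalize violations by a Wasserstein energy, whose minimum they call the Topological Causal Score. Their Frustration Inequality asserts that nonzero first cohomology of the linearized model forces a positive score. They also identify the score, up to proportionality, with the squared norm of a harmonic field.

These statements need a further hypothesis. Take the graph with paths $A\to B\to C$ and $A\to C$, with the sphere $S^2$ at each node. With identity mechanisms, $H^1\neq0$ and the score is zero. Now let $f$ be a small multiple of the height function. Move points by $\nabla f$ on both edges of the long path and by $-\nabla f$ on the direct edge. The two paths pull in opposite directions, and the perturbation is a nonzero harmonic class. Yet the score is still zero, because all the mass can sit at a pole.

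The linearization misses measures that concentrate where the conflict vanishes. A lower bound on the score must control such measures, which lie outside the range of the usual linear approximation to the Wasserstein distance. We show that the bottom $\lambda$ of the spectrum of the tangent Laplacian nevertheless controls them.

- **Global growth (Theorem 4).** For isometric mechanisms, the energy is at least $c\lambda$ times the squared distance to the uniform section. The best coefficient is at most $\lambda$.
- **Frustration (Theorem 5 and Proposition 6).** A harmonic perturbation $h$ with derivative at most $\eta\le 1/4$ has score at least $c\|h\|^2/(1+\eta^2/\lambda)$, and this order is attained. For fixed $\lambda>0$, the score is $(1-O(\eta))\|h\|^2$.
- **Particles (Theorem 7).** With at most one cycle, $N$ particles reach energy $O(1/N)$ in every dimension $n$. With two cycles, the optimal rate can be $N^{-2/n}$.
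- **Failure beyond isometries (Theorem 8).** No modulus of growth or of frustration survives for general volume-preserving mechanisms.

## 2. Related Work

**Sheaf Laplacians and Frustration.** For finite-dimensional stalks, Hansen and Ghrist (2019) develop the spectral theory of sheaves, and Bandeira, Singer and Spielman (2013) compare frustration with the spectrum of a connection Laplacian. The energy, tangent sheaf and score studied here are those of Wu, Xie and Li (2026). Kloeckner (2013) earlier linearized pushforward maps at an invariant measure.

**Linearizations of Optimal Transport.** The closest earlier estimates are the comparisons of $W_2$ with $\dot H^{-1}$ by Loeper (2006) and Peyre (2018, Theorems 1 and 5). Under nonnegative Ricci curvature, they give quadratic growth with coefficient $\lambda/(4K)$ among densities bounded by $K$. In dimension at least two, the comparison fails without a density bound (Peyre, 2018, Remark 9). Theorem 4 needs no such bound.

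Heat smoothing is an established way to treat singular measures (Ambrosio, Stra and Trevisan, 2019; Borda, 2023). Luise and Savaré (2021) bound the squared Hellinger distance at time $t$ by $O(W_2^2/t)$. This controls one scale, but it is not integrable over scales. Lemma 2 controls all scales together. Its proof uses Bakry–Émery interpolation (Bakry, Gentil and Ledoux, 2014), with a weight in the spirit of heat-flow Bellman functions (Petermichl and Volberg, 2002).

**Nonlinear Spectral Gaps.** Transferring a Poincaré inequality through a nonlinear map is a standard idea (Matoušek, 1997). For Wasserstein space there is an obstacle: no sequence of bounded-degree graphs is an expander with respect to $\mathcal P_2(\mathbb R^3)$ (Andoni, Naor and Neiman, 2018, Theorem 9). The embeddings studied by Letrouit and Mérigot (2026) are bi-Hölder, so they lose a power. Our map is Lipschitz and equivariant, and we need a lower bound only on distances to one point. To our knowledge, the resulting equivalence of gaps is new.

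## 3. Mathematical Preliminaries

### 3.1 Energy and Score

Let $M$ be a closed connected Riemannian manifold of dimension $n$, with normalized volume $\sigma$. Let $\mathcal G$ be a finite connected directed acyclic graph, and let $\beta_1$ be the cycle rank of its underlying undirected graph. Each edge $e=(u,v)$ has a continuous mechanism $\Phi_e:M\to M$ and a weight $\omega_e>0$. We scale the weights so that their sum at each node is at most $1$.

For an assignment $\boldsymbol\mu=(\mu_v)$ of Borel probability measures, put

$$\mathcal E_\Phi(\boldsymbol\mu)=\sum_{e=(u,v)}\omega_eW_2^2(\Phi_{e\#}\mu_u,\mu_v),\qquad \mathcal S(\Phi)=\min\mathcal E_\Phi,\qquad D(\boldsymbol\mu)^2=\sum_vW_2^2(\mu_v,\sigma).$$

By continuity, restricting to smooth densities does not change the infimum. The entropic energy of Wu, Xie and Li adds a nonnegative relative entropy to each transport problem. Hence **every lower bound below on an energy or a score also holds for every entropic regularization**. Upper bounds refer to the unregularized energy.

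### 3.2 The Tangent Sheaf and the Two Gaps

Let $g=(g_e)$ consist of diffeomorphisms preserving $\sigma$, and let $T$ be the closure of the smooth gradient fields in $L^2(\sigma;TM)$. The cochain spaces are $\bigoplus_vT$ and $\bigoplus_eT$. Families indexed by edges carry the norm $\|a\|^2=\sum_e\omega_e\int|a_e|^2d\sigma$. The coboundary is

$$(d_0V)_e=\operatorname{pr}_T(g_{e*}V_u)-V_v .$$

The tangent Laplacian is $d_0^*d_0$, and $H^1$ is the cokernel of $d_0$. Elements of $\ker d_0^*$ are called *harmonic*.

**Definition 1 (Tangent and Global Gaps).**

$$\lambda=\inf_{V\ne0}\frac{\|d_0V\|^2}{\sum_v\|V_v\|^2},\qquad \Lambda=\inf_{D(\boldsymbol\mu)>0}\frac{\mathcal E_g(\boldsymbol\mu)}{D(\boldsymbol\mu)^2}.$$

If $\lambda>0$, then $d_0$ has closed range, and each class in $H^1$ has a unique harmonic representative.

**Assumption 1 (Isometric Reference Model).** Except in Section 7 and the appendix, each $g_e$ is an isometry.

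The triangle inequality then gives $\Lambda\le2$. The unitary map $\nabla(-\Delta)^{-1/2}$ from the mean-zero functions $L^2_0(\sigma)$ onto $T$ commutes with isometries. Thus $\lambda$ is also the best constant in

$$\sum_e\omega_e\|\phi_u\circ g_e^{-1}-\phi_v\|_2^2\ \ge\ \lambda\sum_v\|\phi_v\|_2^2,\qquad \phi_v\in L^2_0(\sigma).\tag{1}$$

### 3.3 Fan Graphs

Our examples use the graph $\mathcal G_b$ with nodes $A,B_1,\dots,B_b,C$. The edges $A\to C$ and $A\to B_i$ carry the identity, and $B_i\to C$ carries a *generator* $\gamma_i$. Weights are $1/(b+1)$ unless stated otherwise. Here $\beta_1=b$.

Suppose one generator is the identity. For smooth $f$, define $h^f$ to be $\nabla f$ on both edges of that path, $-\nabla f$ on $A\to C$, and zero elsewhere. The sum $\langle h^f,d_0V\rangle$ telescopes to zero, so $h^f$ is harmonic.

## 4. The Clipped Heat Flow and the Global Spectral Gap

Let $P_t=e^{t\Delta}$, and let $\rho_t$ be the density of $P_t\mu$ with respect to $\sigma$. Define

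$$J\mu(t,x)=\min(\rho_t(x),4)-\int\min(\rho_t,4)\,d\sigma .$$

Norms of functions of $(t,x)$ are taken in $L^2((0,\infty)\times M,\,dt\,d\sigma)$. The map $J$ commutes with isometries, and $J\sigma=0$.

**Lemma 2 (Lipschitz Bound).** *If $\mathrm{Ric}\ge0$, then all probability measures $\mu,\nu$ satisfy*

$$\|J\mu-J\nu\|^2\le108\,W_2^2(\mu,\nu).$$

*Proof.* **Step 1: A dual estimate.** Fix $\mu$. Let $\chi\in C_c^\infty((0,\infty)\times M)$ be supported in the open set $\{\rho<4\}$, and put $\psi_s=\int_s^\infty P_{t-s}\chi_t\,dt$. We claim that

$$\int|\nabla\psi_0|^2d\mu\le108\|\chi\|^2.\tag{2}$$

The function $\psi$ is smooth up to $s=0$, vanishes for large $s$, and solves $-\partial_s\psi=\Delta\psi+\chi$. For $s>0$ put $q=2\sqrt{\rho_s}$ and $w=\rho_s+q$. The heat equation gives

$$\partial_sw=\Delta w+|\nabla q|^2/q .$$

By Bochner's formula,

$$\Gamma_2(\psi):=\tfrac12\Delta|\nabla\psi|^2-\langle\nabla\psi,\nabla\Delta\psi\rangle\ge|\nabla^2\psi|^2 .$$

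Define $X,Y,Z\ge0$ by

$$X^2=\int q(\Delta\psi)^2d\sigma,\qquad Y^2=\int q\,\Gamma_2(\psi)\,d\sigma,\qquad Z^2=\int|\nabla\psi|^2\frac{|\nabla q|^2}{q}\,d\sigma .$$

Integrate the identity

$$\operatorname{div}(\Delta\psi\,\nabla\psi-\nabla^2\psi\,\nabla\psi)=(\Delta\psi)^2-\Gamma_2(\psi)$$

against $q$. Cauchy–Schwarz gives $X^2-Y^2\le Z(X+Y)$, and hence $X\le Y+Z$.

Let $I(s)=\int|\nabla\psi_s|^2w\,d\sigma$. When we differentiate, the terms $w\Delta|\nabla\psi|^2$ and $|\nabla\psi|^2\Delta w$ cancel after integration. This leaves

$$-I'=-2\int w\,\Gamma_2(\psi)\,d\sigma-Z^2-2\int\chi\big(w\Delta\psi+\langle\nabla w,\nabla\psi\rangle\big)\,d\sigma .$$

We have $w=q+q^2/4\ge q$. On the support of $\chi$ we also have $q<4$, so $w\le2q$ and $|\nabla w|\le3|\nabla q|$ there. With $m=\|\chi_s\|_2$,

$$-I'\le-2Y^2-Z^2+m(8X+12Z)\le(8mY-2Y^2)+(20mZ-Z^2)\le108m^2 .$$

Therefore $\int|\nabla\psi_s|^2\rho_s\,d\sigma\le I(s)\le108\|\chi\|^2$. Letting $s\to0$ proves (2).

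**Step 2: Integration along a geodesic.** Choose a random constant-speed minimizing geodesic $(y_\theta)_{0\le\theta\le1}$ whose endpoints couple $\mu$ and $\nu$ optimally. With $p_t$ the heat kernel, put $\rho_t^\theta(x)=\mathbb E\,p_t(x,y_\theta)$. This is $C^1$ in $\theta$.

Apply (2) to the law of $y_\theta$. For every test function $\chi$ supported in $\{\rho^\theta<4\}$,

$$\iint\chi\,\partial_\theta\rho^\theta\,d\sigma\,dt=\mathbb E\langle\nabla\psi_0(y_\theta),\dot y_\theta\rangle\le\sqrt{108}\,\|\chi\|\,W_2(\mu,\nu).$$

Thus $\|\mathbf 1_{\{\rho^\theta<4\}}\partial_\theta\rho^\theta\|\le\sqrt{108}\,W_2(\mu,\nu)$. Now

$$\min(\rho^1,4)-\min(\rho^0,4)=\int_0^1\mathbf 1_{\{\rho^\theta<4\}}\partial_\theta\rho^\theta\,d\theta .$$

Minkowski's inequality completes the proof, since subtracting spatial means does not increase the norm. ∎

**Lemma 3 (Clipping Retains the Distance to Equilibrium).** *If $\mathrm{Ric}\ge0$, then $W_2^2(\mu,\sigma)\le16n^2\|J\mu\|^2$ for every probability measure $\mu$.*

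*Proof.* By Lemma 2, both sides are continuous in $\mu$. We may therefore assume that $\mu$ has a smooth positive density. Write $r=W_2(\mu,\sigma)$ and $j=\|J\mu\|$.

**Step 1: The discarded mass.** We show that

$$\iint(\rho_t-4)_+\,d\sigma\,dt\le nj^2.\tag{3}$$

The inequality of Li and Yau (1986) states that, when $\mathrm{Ric}\ge0$, positive solutions of the heat equation satisfy $-\Delta\log\rho_t\le n/(2t)$.

Let $U$ be smooth and convex, with $U=0$ on $[0,4]$ and $U'=1$ on $[4+\delta,\infty)$. The function $Q(a)=\int_0^asU''(s)\,ds$ satisfies $0\le Q(a)\le(4+\delta)\mathbf 1_{\{a>4\}}$. For $G(t)=\int U(\rho_t)\,d\sigma$,

$$-G'(t)=\int U''(\rho_t)|\nabla\rho_t|^2d\sigma=-\int Q(\rho_t)\Delta\log\rho_t\,d\sigma\le\frac{n(4+\delta)}{2t}\,\sigma(\rho_t>4).$$

Since $G$ is bounded and vanishes for large $t$, we have $\int_0^\infty G\,dt=-\int_0^\infty tG'\,dt$. Letting $\delta\to0$ bounds the left side of (3) by $2n\int_0^\infty\sigma(\rho_t>4)\,dt$.

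Markov's inequality gives $\sigma(\rho_t\le2)\ge1/2$. Computing the variance with two independent points, we get

$$\operatorname{Var}_\sigma\big(\min(\rho_t,4)\big)\ge4\,\sigma(\rho_t>4)\,\sigma(\rho_t\le2)\ge2\,\sigma(\rho_t>4).$$

Integrating in $t$ proves (3).

**Step 2: The transport potential.** By McCann (2001), there are an optimal map $R$ from $\sigma$ to $\mu$ and a Lipschitz function

$$f(x)=\max_y\big\{\ell(y)-\tfrac12\operatorname{dist}(x,y)^2\big\}$$

with $\ell$ continuous, such that for almost every $x$ the maximum is attained at $R(x)$ and $|\nabla f(x)|=\operatorname{dist}(x,R(x))$. Since $f\ge\ell$,

$$\int|\nabla f|^2d\sigma=r^2,\qquad\int f\,d(\mu-\sigma)\ge r^2/2 .$$

Laplacian comparison gives $\Delta\frac12\operatorname{dist}(\cdot,y)^2\le n$ in distributions. Applying $P_s$ to each function in the maximum yields $P_sf\ge f-ns$. Consequently $a_t:=-\Delta P_tf\le n$. Each $a_t$ has mean zero, and the spectral theorem gives $\|a\|^2=r^2/2$.

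**Step 3: Pairing.** We have $\frac d{dt}\int(P_tf)\rho_t\,d\sigma=-2\int a_t\rho_t\,d\sigma$. Integrating over $t$ and using (3),

$$\frac{r^2}2\le2\iint a\,J\mu\,d\sigma\,dt+2\iint a\,(\rho-4)_+\,d\sigma\,dt\le\sqrt2\,rj+2n^2j^2 .$$

As $\sqrt2\,rj\le r^2/4+2j^2$, it follows that $r^2\le8(1+n^2)j^2\le16n^2j^2$. ∎

**Theorem 4 (The Tangent Gap Is a Global Gap).** *There is $c_M>0$ such that, for every weighted graph and all isometric mechanisms,*

$$c_M\lambda\le\Lambda\le\lambda .$$

*If $\mathrm{Ric}\ge0$, one can take $c_M=1/(1728n^2)$.*

*Proof.* **Step 1: Nonnegative curvature.** Apply (1) to the functions $J\mu_v(t,\cdot)$ and integrate in $t$. By equivariance and Lemmas 2 and 3,

$$108\,\mathcal E_g(\boldsymbol\mu)\ge\sum_e\omega_e\|J(g_{e\#}\mu_u)-J\mu_v\|^2\ge\lambda\sum_v\|J\mu_v\|^2\ge\frac{\lambda}{16n^2}D(\boldsymbol\mu)^2 .$$

**Step 2: General manifolds.** We may assume $\lambda>0$. The compact isometry group of $M$ is then transitive. Otherwise the distance to an orbit, centered and placed at every node, would violate (1).

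A bi-invariant metric on this group induces an invariant metric of nonnegative sectional curvature on $M$ (Cheeger and Ebin, 1975, Chapter 3). Its normalized volume is again $\sigma$, the unique invariant probability measure, so (1) is unchanged. The two metrics are bi-Lipschitz equivalent, with a constant depending only on $M$. Apply Step 1 to the new metric.

**Step 3: The upper bound.** Take smooth fields $V_v=\nabla\zeta_v$, and let $\mu_v=(1-s\Delta\zeta_v)\sigma$ for small $s>0$. The Benamou–Brenier formula, applied to linear interpolations of densities, gives

$$\mathcal E_g(\boldsymbol\mu)\le(1+O(s))\,s^2\|d_0V\|^2,\qquad W_2(\mu_v,\sigma)=O(s).$$

Taylor's formula along an optimal coupling gives

$$s\|V_v\|^2=\int\zeta_v\,d(\mu_v-\sigma)\le\|V_v\|\,W_2(\mu_v,\sigma)+O(s^2).$$

Letting $s\to0$ yields $\Lambda\sum_v\|V_v\|^2\le\|d_0V\|^2$. Smooth gradients are dense in $T$, so $\Lambda\le\lambda$. ∎

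**Remark (Nonlinear Coordinates).** Suppose $\Phi_e=\Theta_vg_e\Theta_u^{-1}$, where the $\Theta_v$ are $L$-bi-Lipschitz homeomorphisms. Changing variables gives $\mathcal E_\Phi(\boldsymbol\mu)\ge c_ML^{-4}\lambda\sum_vW_2^2(\mu_v,\Theta_{v\#}\sigma)$. The equilibrium may therefore be nonuniform and differ between nodes.

## 5. Topological Frustration: The Sharp Inequality

### 5.1 The Lower Bound

We now perturb the reference model by $C^1$ vector fields $\xi=(\xi_e)$:

$$g^\xi_e(x)=\exp_{g_e(x)}\xi_e(g_e(x)).$$

Every family of mechanisms that is $C^1$-close to $g$ has this form. Let $h$ be the orthogonal projection of $\xi$ onto $\ker d_0^*$. It represents the cohomology class of the perturbation.

**Theorem 5 (Sharp Frustration Inequality).** *Assume $\lambda>0$. Suppose all $\xi_e$ and $h_e$ are $C^1$, with covariant derivatives of operator norm at most $\eta$. Put $\tau=\eta/\sqrt\Lambda\le\eta/\sqrt{c_M\lambda}$. Then*

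$$\mathcal S(g^\xi)\ge\|h\|^2-43\,\tau\|\xi\|^2.\tag{4}$$

*If $\xi=h$ and $\eta<1/2$, then*

$$\Big(\frac{1-2\eta}{1+2\tau}\Big)^2\|h\|^2\le\mathcal S(g^h)\le\|h\|^2.\tag{5}$$

*Proof.* The uniform assignment shows that $\mathcal S(g^\xi)\le\|\xi\|^2$. Let $\boldsymbol\mu$ be a minimizer, and write $E^2=\mathcal S(g^\xi)$ and $D=D(\boldsymbol\mu)$. For edge fields, put

$$\langle a,a'\rangle_\mu=\sum_e\omega_e\int\langle a_e,a_e'\rangle\,d(g_{e\#}\mu_u).$$

**Step 1: Comparison with the uniform assignment.** If each $|a_e|$ is $L$-Lipschitz, optimal couplings with $\sigma$ give

$$\big|\|a\|_\mu-\|a\|\big|\le LD.\tag{6}$$

The triangle inequality gives

$$\sqrt\Lambda\,D\le\mathcal E_g(\boldsymbol\mu)^{1/2}\le E+\|\xi\|_\mu.\tag{7}$$

**Step 2: Testing against the harmonic class.** Write $h_e=\nabla f_e$ with $f_e$ of mean zero. The equation $d_0^*h=0$ says that, for each node $v$, the function

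$$\sum_{e\text{ out of }v}\omega_e\,f_e\circ g_e-\sum_{e\text{ into }v}\omega_ef_e$$

has zero gradient. It has mean zero, so it vanishes. Integrating against $\mu_v$ and summing over $v$,

$$\sum_e\omega_e\int f_e\,d(\mu_v-g_{e\#}\mu_u)=0.\tag{8}$$

On the edge $e$, take $x\sim g_{e\#}\mu_u$ and put $z=\exp_x\xi_e(x)$. Couple $z$ optimally with $y\sim\mu_v$, and let $r=\operatorname{dist}(z,y)$. Apply Taylor's formula from $x$ to $z$ and then from $z$ to $y$. Since $|h_e(z)|\le|h_e(x)|+\eta|\xi_e(x)|$,

$$f_e(y)-f_e(x)\ge\langle h_e(x),\xi_e(x)\rangle-|h_e(x)|\,r-\tfrac\eta2\big(|\xi_e(x)|+r\big)^2 .$$

Take expectations, sum with weights, and use (8). This gives

$$\langle h,\xi\rangle_\mu\le\|h\|_\mu E+\tfrac\eta2\big(\|\xi\|_\mu+E\big)^2.\tag{9}$$

**Step 3: Proof of (5).** Let $\xi=h$ and $H=\|h\|_\mu$. If $E<H$, then (9) gives $H^2\le HE+2\eta H^2$. So $H\le E/(1-2\eta)$ in all cases. By (6) and (7),

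$$\|h\|\le H+\eta D\le H+\tau(E+H)\le\frac{1+2\tau}{1-2\eta}\,E .$$

**Step 4: Proof of (4).** Put $s=\|\xi\|$ and $b=\eta D$. Since $\|h\|\le s$, we may assume $\tau\le1/3$. Then (6) and (7) give $b\le\tau(2s+b)$, so $b\le3\tau s\le s$. From (9),

$$E^2\ge\|\xi\|_\mu^2-\|\xi-h\|_\mu^2-\eta(2s+b)^2 .$$

By (6), $\|\xi\|_\mu^2\ge s^2-2sb$ and $\|\xi-h\|_\mu^2\le\|\xi-h\|^2+8sb$. Also $s^2-\|\xi-h\|^2=\|h\|^2$, and $\eta\le\sqrt2\,\tau$ because $\Lambda\le2$. Hence

$$E^2\ge\|h\|^2-(30+9\sqrt2)\,\tau s^2\ge\|h\|^2-43\,\tau s^2 .\qquad∎$$

**Significance for Counterfactuals.** The relative error in (5) depends only on $\eta$ and the gap. It is the same for a conflict that oscillates rapidly or occupies a very small region.

### 5.2 Optimality of the Dependence on the Gap

**Proposition 6 (Matching Examples).** *For all $0<\theta\le1$ and $0<\eta\le1/4$, there is an isometric model on $\mathcal G_3$ over $S^2$ with $\lambda\asymp\theta$, and a nonzero harmonic $h$ with derivative at most $\eta$, such that*

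$$\mathcal S(g^h)\asymp\frac{\|h\|^2}{1+\eta^2/\lambda}.$$

*The implied constants are absolute.*

*Proof.* As generators, take the identity and the two rotations of Lemma 10 with $k=1$. Give the two rotation edges weight $\theta/4$ and all other edges weight $1/4$. Lemmas 9 and 10 give a gap at $\theta=1$, so $\lambda\ge c\theta$ by comparison of weights. A cochain that is the same at every node shows $\lambda\le C\theta$.

Let $h=h^f$ with $f=\eta x_3$, so that $\|h\|^2=\eta^2/2$. Placing every node at the north pole costs at most $\pi^2\theta/2$, because $h$ vanishes there. Thus $\mathcal S(g^h)\le C\min(\eta^2,\theta)$. The matching lower bound is (5). ∎

## 6. Particle Complexity: The Threshold at Two Cycles

The algorithm of Wu, Xie and Li represents each marginal by $N$ particles. Their Appendix C lets topology enter the particle error through a prefactor $e^{C\beta_1}$. For the energy, topology changes the exponent.

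Let $\mathcal S_N(\Phi)$ be the least energy when each $\mu_v$ is the empirical measure of $N$ points, with repetitions allowed.

**Theorem 7 (The Second Cycle Brings the Curse of Dimensionality).**

1. *If $\beta_1\le1$ and the mechanisms are homeomorphisms, then $\mathcal S_N\le\operatorname{diam}(M)^2/N$.*
2. *For each even $n=2k$, there is an explicit isometric model on $\mathcal G_2$ over $(S^2)^k$ with $\mathcal S=0$ and*
$$\mathcal S_N\ge c\,n^{-4}N^{-2/n}\qquad\text{for all }N\ge1,$$
*where $c>0$ is absolute. The same energy bound holds whenever one marginal is supported on $N$ points, with arbitrary masses.*
3. *If $n\ge3$, every model with Lipschitz mechanisms and $\mathcal S=0$ has $\mathcal S_N=O(N^{-2/n})$, whatever its graph.*

*Proof.* (1) On a tree, propagate a point mass using the mechanisms and their inverses. If $\beta_1=1$, delete an edge $e=(u,v)$ of the cycle. Propagation along the remaining tree gives $\mu_u=\Theta_\#\mu_v$ for a homeomorphism $\Theta$, at zero cost. Put $F=\Phi_e\circ\Theta$ and $\mu_v=N^{-1}\sum_{i=0}^{N-1}\delta_{F^i(x)}$ for any $x$. The measures $F_\#\mu_v$ and $\mu_v$ differ by at most one particle.

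(2) Use the generators of Lemma 10. The uniform assignment has zero energy. Lemma 9 gives $\lambda\ge c'k^{-3}$, so Theorem 4 gives $\Lambda\ge c''k^{-5}$.

By Bishop's volume comparison, a ball of radius $r$ has $\sigma$-measure at most

$$\frac{(r^2/4)^k}{k!}\le\Big(\frac{er^2}{4k}\Big)^k .$$

For $r^2=(2k/e)N^{-1/k}$, any $N$ such balls cover at most half of $\sigma$. A measure $\mu$ supported on $N$ points therefore has $W_2^2(\mu,\sigma)\ge(k/e)N^{-1/k}$. Multiply by $\Lambda$.

(3) We use greedy quantization, as in Chevallier (2018). Fix a marginal of a global section. When mass $i/N$ remains, cover $M$ by $i$ balls of radius $C_Mi^{-1/n}$. One of them contains remaining mass at least $1/N$. Move mass $1/N$ from that ball to its center and set it aside. The total squared cost is at most

$$\frac{C_M^2}{N}\sum_{i\le N}i^{-2/n}=O(N^{-2/n}).$$

Do this at every node and apply the triangle inequality on each edge. ∎

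**Mathematical Consequence.** On $(S^2)^{n/2}$, energy $cn^{-4}/4$ is attainable with $O(n^5)$ particles in every invertible one-cycle model. In the four-node model of part (2), it requires at least $2^n$ particles, whichever algorithm places them.

## 7. Beyond Isometries: Arbitrarily Flat Energy Landscapes

One might hope that Theorems 4 and 5 extend, perhaps with worse exponents, to the bi-Lipschitz diffeomorphisms allowed by Wu, Xie and Li. They do not. We use integer matrices acting on a torus, as in the expanders of Margulis (1973), together with a very well approximable translation.

**Theorem 8 (Failure for Affine Mechanisms).** *There is $\lambda_0>0$ with the following property. For every function $\kappa:(0,\infty)\to(0,\infty)$, some model $g$ on $\mathcal G_{14}$ over $\mathbb T^4$, with affine volume-preserving mechanisms, satisfies:*

1. *$\lambda\ge\lambda_0$, and the uniform assignment is the only global section;*
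2. *$\mathcal E_g(\boldsymbol\mu)<\kappa(D(\boldsymbol\mu))$ along a sequence of assignments with $0<D(\boldsymbol\mu)\to0$;*
3. *$\mathcal S(g^h)<\kappa(\|h\|)$ along a sequence of nonzero harmonic fields tending to zero in $C^\infty$.*

*Proof.* The generators are the identity, the twelve elementary matrices $I+E_{ij}$ with $i\ne j$, and translation by a vector $\alpha$. Lemmas 9 and 11 give a gap $\lambda_0$ independent of $\alpha$.

In a global section, all marginals equal one measure that is invariant under the generators. If $1,\alpha_1,\dots,\alpha_4$ are rationally independent, translation invariance forces this measure to be $\sigma$.

Let $L_q=q^{-1}\mathbb Z^4/\mathbb Z^4$, and let $\boldsymbol\mu^q$ place the uniform measure on $L_q$ at every node. Let $h_q=h^{f_q}$ with $f_q=e^{-q}\cos(2\pi qx_1)$. The matrices permute $L_q$, and $h_q$ vanishes on $L_q$. Hence

$$\mathcal S(g^{h_q})\le\mathcal E_g(\boldsymbol\mu^q)\le\operatorname{dist}(\alpha,L_q)^2 .$$

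The numbers $D(\boldsymbol\mu^q)$ and $\|h_q\|$ are positive, tend to zero, and do not depend on $\alpha$. Consider the vectors $\alpha$ for which

$$\operatorname{dist}(\alpha,L_q)^2<\min\{\kappa(D(\boldsymbol\mu^q)),\,\kappa(\|h_q\|)\}$$

holds for infinitely many $q$. They form a dense $G_\delta$ set. The rationally independent vectors also form one. By Baire's theorem, we can choose $\alpha$ in both. ∎

## 8. Conclusion and Future Work

Nonzero cohomology alone does not force frustration. Near an isometric model with a spectral gap, a harmonic class does force it, and the score is its squared norm to first order. The same gap prevents small particle clouds from being nearly consistent. For general volume-preserving mechanisms, a tangent gap implies no rate of growth or frustration.

**Future Directions.** The dependence on $\lambda$ in Theorem 4, the factor $1+\eta^2/\lambda$ in the harmonic frustration bound, and the particle exponent $2/n$ are optimal. We have not shown that the factors $n^{-2}$ in Theorem 4 and $n^{-4}$ in Theorem 7 are optimal. We also do not know which non-isometric models have $\Lambda>0$.

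## Appendix A. Explicit Tangent Gaps

**Lemma 9 (From Generators to Fans).** *Suppose the generators of $\mathcal G_b$ act on $T$ with norm at most $R$, and $\|V\|\le K\max_i\|\gamma_iV-V\|$ for all $V\in T$. Then $\lambda\ge c(b,R)/(1+K)^2$.*

*Proof.* For a cochain $(V_v)$, let $m=\max_e\|(d_0V)_e\|$. Then $m^2\le(b+1)\|d_0V\|^2$. The identity edges give $\|V_v-V_C\|\le2m$ for all $v$. The edge $B_i\to C$ then gives $\|\gamma_iV_C-V_C\|\le(2R+1)m$. So $\|V_v\|\le((2R+1)K+2)m$ at each of the $b+2$ nodes. ∎

Let $a_1,a_2,a_3$ be the rotations of $S^2$ through $\arccos(-3/5)$ about the coordinate axes. Lubotzky, Phillips and Sarnak (1986) proved that $\sum_i(a_i+a_i^{-1})$ has norm at most $2\sqrt5$ on $L_0^2(S^2)$. Since $6-2\sqrt5>1$,

$$\operatorname{Var}(\phi)\le\sum_{i=1}^3\|\phi\circ a_i-\phi\|_2^2.\tag{10}$$

Let $p$ be the rotation that permutes the axes cyclically, so that $pa_ip^{-1}=a_{i+1}$ with indices modulo $3$.

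**Lemma 10 (Two Isometries in Every Even Dimension).** *On $(S^2)^k$, the maps*

$$\gamma_1(x)=(a_1x_1,x_2,\dots,x_k),\qquad\gamma_2(x)=(px_k,x_1,\dots,x_{k-1})$$

*satisfy the hypothesis of Lemma 9 with $R=1$ and $K^2=108k^3$.*

*Proof.* As in (1), we may work in $L_0^2$. The conjugates $w_j=\gamma_2^j\gamma_1\gamma_2^{-j}$, for $0\le j<3k$, are exactly the maps that apply one $a_i$ to one factor. Each has word length at most $6k$. Subadditivity of variance over product factors and (10) give

$$\|\phi\|_2^2\le\sum_{j<3k}\|\phi\circ w_j-\phi\|_2^2\le3k(6k)^2\max_i\|\phi\circ\gamma_i-\phi\|_2^2 .\qquad∎$$

**Lemma 11 (Elementary Matrices on the Four-Torus).** *The twelve elementary matrices satisfy the hypothesis of Lemma 9 for some finite $R$ and $K$.*

*Proof.* The map $V\mapsto-\operatorname{div}V$ identifies $T$ with $\dot H^{-1}$, and identifies the projected action on $T$ with pushforward. In Fourier coefficients, an equivalent norm is

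$$\|z\|_*^2=\sum_{k\in\mathbb Z^4\setminus\{0\}}|z_k|^2/|k|_\infty^2 .$$

A matrix $\gamma\in SL_4(\mathbb Z)$ acts boundedly, by $z\mapsto z\circ\gamma^{\mathsf T}$.

Put $L=300$. Let $\mathcal A\subset SL_4(\mathbb Z)$ consist of the maps $k\mapsto k+k_im$, where $1\le i\le4$, $m_i=0$, and the other entries of $m$ lie in $\{1,\dots,L\}$. For each $k\ne0$, choose the first $i$ with $|k_i|=|k|_\infty$. Call the resulting $L^3$ vectors $k'=k+k_im$ the *children* of $k$. They satisfy $|k'|_\infty\le(L+1)|k|_\infty$.

A given $k'$ has at most $4\cdot3^3=108$ parents. Indeed, once $i$ is chosen, $k_i=k_i'$ is known. Each other $k_j$ then lies in $[-|k_i|,|k_i|]$ and in a known residue class modulo $k_i$.

Divide the inequality $|z_k|^2\le2|z_k-z_{k'}|^2+2|z_{k'}|^2$ by $|k|_\infty^2$, and sum over all parent–child pairs. This gives

$$L^3\|z\|_*^2\le2\sum_{S\in\mathcal A}\|z-z\circ S\|_*^2+216(L+1)^2\|z\|_*^2 .$$

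Since $300^3>216\cdot301^2$, the last term can be absorbed on the left. Each of the finitely many matrices $S^{\mathsf T}$ is a word in the elementary matrices and their inverses. Telescoping along these words bounds every $\|z-z\circ S\|_*$ by a constant times the largest displacement of $z$ under a generator. ∎
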